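# Robust Multi-Agent Bandits with Anonymous Recommendations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a network of agents who play the same $K$-armed bandit. Each is responsible for $S$ arms and occasionally asks a random neighbor to recommend an arm, but some neighbors are malicious. Known algorithms give agent $i$ regret $O((S+d_{\rm mal}(i))\log(T)/\Delta)$, where $d_{\rm mal}(i)$ counts its malicious neighbors and $\Delta$ is the arm gap. They block neighbors whose advice fails, so they must know who gave the advice. We ask what this knowledge is worth.

We determine the optimal coefficient of $\log T$, on every Bernoulli instance, for an agent of known degree $d$ who receives $B\log T$ unsigned recommendations. Below $B\approx d$, a constant fraction of the single-agent regret is unavoidable. From $B=2d(d_{\rm mal}(i)+1)$ on, knowing the sender is worth nothing. Our algorithm never blocks and works on directed graphs. At every horizon, its regret bound is independent of the size and diameter of the network.

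## 1 Introduction

In the gossip bandit model [3, 13, 14], $n$ agents share the exploration of $K$ arms. Each keeps exploring its own *sticky set* of $S\approx K/n$ arms and hears about the others by *polling* random neighbors. Often, however, the answer to a poll does not reveal who sent it.

**Example 1.** A server queries a pool of replicas through a load balancer. It knows the size of the pool but not which replica, possibly a faulty one, replied.

**Example 2.** A review site shows a user the favorite restaurant of a random contact, and withholds the contact's name for privacy.

### 1.1 Robust multi-agent bandits with blocking

When all agents are honest, regret $O(S\log(T)/\Delta)$ is achievable [3], even with the optimal constant [13]. Vial, Shakkottai and Srikant [15] showed that one malicious agent drives the algorithm of [3] back to $\Omega(K\log(T)/\Delta)$. On the complete graph, they repaired it by *blocking* the senders of bad recommendations.

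Their sequel [16] shows that on a line, honest agents can be made to block one another, which delays the best arm for a doubly exponential time. With a refined blocking rule, $m$ malicious agents, and a connected undirected honest subgraph, it proves
$$R_T^{(i)}=O\Big((S+d_{\rm mal}(i))\frac{\log T}{\Delta}+{\rm poly}(K,n,m,1/\Delta)\Big).\tag{1}$$
This uses $T^{1/\beta}$ polls for a constant $\beta>1$. The polynomial includes $(K/\Delta)^2$, $nK^2S$, and a rumor spreading time.

### 1.2 Objective and challenges

Blocking is the defense in [15, 16], and it is also the cause of the slowdown. Our goal is to find the best possible regret when recommendations are anonymous, so that nobody can be blocked.

The difficulty is that one malicious neighbor can now pose as many, each promoting a different arm. Rarely heard arms cannot simply be ignored, since the only informed neighbor may have been polled rarely by chance. Moreover, the delays caused by caution could compound along a path, as they do in [16].

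### 1.3 Our contributions

**Robustness without blocking:** Theorem 2 gives an anonymous algorithm that makes $O(d(i)\log T)$ polls, where $d(i)$ is the degree, and satisfies
$$R_T^{(i)}=O\Big((S+d_{\rm mal}(i))\frac{\log T}{\Delta}+\frac K\Delta\log\frac{Kd(i)}\Delta\Big).\tag{2}$$
The leading term of (1) is local to $i$. In (2), the whole bound is local, and the graph may be directed.

**The exact value of names:** Theorems 1 and 3 identify the optimal coefficient of $\log T$ for every polling budget, with and without names. With names, each malicious neighbor costs as much as exploring one more arm. Without names, suppose each neighbor is heard about $b\log T$ times, with $b>1$. For many malicious neighbors and many equal-gap arms, the cost becomes $b\log\frac b{b-1}$ arms each. Names stop mattering once $b\ge2(d_{\rm mal}(i)+1)$.

**Why blocking seemed necessary:** Against any consistent algorithm that uses neither names nor its degree, one malicious neighbor can force the full single-agent regret (Theorem 1(c)). This was known for the particular algorithm of [3], by [15, Theorem 1]. Thus an agent needs to count its neighbors, but need not tell them apart.

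### 1.4 Other related work

Awerbuch and Kleinberg [2] handle dishonest agents in non-stochastic bandits through reputations, which require names. Zhu et al. [17] and Hu et al. [9] exchange reward statistics and take trimmed means. Their gains require an honest majority in each neighborhood, which we do not assume. The anonymous bandits of [5] concern the privacy of rewards.

Our index is a form of KL-UCB [7], which was brought to gossip bandits in [13]. Confidence levels that do not grow with time appear in [1], and exploration bonuses that depend on how often peers play an arm appear in [12]. Our lower bound combines the change of measure of Lai and Robbins [10] with simulation arguments [6] and false identities [4] from distributed computing.

### 1.5 Organization

Sections 2 and 3 define the model and algorithm. Sections 4 and 5 state the lower and upper bounds, and Section 6 outlines the analysis. The appendices contain complete proofs.

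## 2 Preliminaries

**Communication network:** Agents $1,\dots,n$ are honest and $m$ others are malicious. Agent $i$ has a nonempty neighbor set $N(i)$ of size $d(i)$, containing $d_{\rm mal}(i)$ malicious agents. The neighbor relation need not be symmetric.

Between rounds, $i$ may poll. Each poll reaches an independent uniform member of $N(i)$. An honest agent answers from its own history, which being polled does not change. In the *anonymous model*, $i$ sees only the answer. In the *named model*, it also sees which neighbor answered, and it may choose whom to poll.

An honest agent knows $K$, its sticky set, its degree and its polling budget, and nothing else about the network. Malicious agents may collude, observe everything, and answer arbitrarily.

**Multi-armed bandit:** There are $K\ge2$ arms with rewards in $[0,1]$ and means $\mu_1>\mu_2\ge\dots\ge\mu_K$, in an order unknown to the agents. Put $\Delta_k=\mu_1-\mu_k$ and $\Delta=\Delta_2$. For each honest agent $i$ and arm $k$, successive pulls reveal an independent i.i.d. sequence, whose first $s$ terms have average $\hat\mu^{(i)}_{k,s}$. Agent $i$ has a sticky set $\hat S^{(i)}$ of at most $S$ arms.

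**Assumption 1.** For each honest $i$, there is a path of honest agents $i=i_0,\dots,i_r$, with $r\ge0$ and $i_{h+1}\in N(i_h)$, such that $\hat S^{(i_r)}$ contains the best arm.

This is implied by Assumptions 1 and 3 of [16].

**Objective:** If $i$ pulls $I_t^{(i)}$ in round $t$, its regret is $R_T^{(i)}=\mathbb E\sum_{t\le T}\Delta_{I_t^{(i)}}$. Its *regret coefficient* is
$$\mathcal C_i=\sup_{\text{malicious strategies}}\ \limsup_{T\to\infty}\frac{R_T^{(i)}}{\log T}.$$
An algorithm is *consistent* if $R_T^{(i)}=o(T^x)$ for all $x>0$, for every honest agent, every malicious strategy, and every Bernoulli instance as above. It has *budget* $B>0$ at $i$ if, under every malicious strategy, the expected number of polls by $i$ up to time $T$ is at most $(B+o(1))\log T$.

**Notation:** When $i$ is fixed, we write $d=d(i)$, $f=d_{\rm mal}(i)$ and $p=1/d$. The sets $\overline S$ and $\underline S$ are the suboptimal arms inside and outside $\hat S^{(i)}$.

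Let ${\rm kl}$ be the Bernoulli relative entropy. Let ${\rm kl}_-(x,y)$ equal ${\rm kl}(x,y)$ if $x<y$ and $0$ otherwise. The Lai–Robbins cost of arm $k$ is $c_k=\Delta_k/{\rm kl}(\mu_k,\mu_1)$. The optimal coefficients will be
$$\Lambda_i(B)=\sum_{k\in\overline S}c_k+\max\Big\{\sum_{k\in\underline S}c_k\,\psi_B(q_k):\ q_k\ge0,\ \sum_{k\in\underline S}q_k\le\frac fd\Big\},\tag{3}$$
where $\psi_B(q)=(1-B\,{\rm kl}_-(q,p))_+$, and
$$\Lambda_i^{\rm named}=\sum_{k\in\overline S}c_k+\max_{Q\subset\underline S,\ |Q|\le f}\ \sum_{k\in Q}c_k.\tag{4}$$

## 3 Algorithm

### 3.1 Key ideas

- **Credits:** Each arm has a *credit* $W_k$, which replaces $\log t$ in its confidence bound. One unit of credit on a bad arm costs about $c_k$ in regret. A confidence bound with credit $z$ fails with probability at most $e^{-z}$.
- **Phases:** Phase lengths grow by a factor $M$. The chance that the best arm is still underestimated should therefore shrink by more than a factor $M$ per phase.
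- **Discounting:** Suppose an arm appears in only a fraction $q<p$ of $L$ answers. An honest supporter is polled this rarely with probability at most $e^{-L\,{\rm kl}(q,p)}$. We deduct that exponent from the arm's new credit.

### 3.2 Formal definition

All agents use the same integer $M\ge2$. Let $a>0$ solve
$$(1+a)e^{-a}=\frac1{4M}.$$
Then $e^a\ge8M$, and $a/\log M\to1$ as $M\to\infty$. Phase $j\ge1$ ends with round $M^j$. Agent $i$ makes $L=L_i$ polls per phase and uses the nondecreasing function
$$w(q)=\big(a-L\,{\rm kl}_-(q,p)\big)_+.$$

**Algorithm 1** (executed by each honest agent $i$). Initially, $W_k=3a$ for every arm. In phase $j$:

1. In each round, pull an arm with the largest index $U_k$. An unplayed arm has $U_k=1$. An arm with $s\ge1$ earlier pulls has
$$U_k=\sup\big\{x\in[0,1]:\ s\,{\rm kl}_-(\hat\mu^{(i)}_{k,s},x)\le W_k+\log(s(s+1))\big\}.$$
2. When polled, answer with the arm played most in phase $j-1$, or with any fixed arm if $j=1$.
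3. Poll $L$ times, at any fixed times in the phase. Let $N_k$ count the answers equal to $k$.
4. At the end of the phase, add $a$ to $W_k$ if $k$ is sticky, and add $w(N_k/L)$ otherwise. In a phase without polls, add $a$ to every credit.

The *named variant* changes only the non-sticky increments in step 4. If all neighbors were reached during the phase, an arm gets $a$ if it was some neighbor's first answer, and $0$ otherwise. If some neighbor was missed, every arm gets $a$.

## 4 Limits for all algorithms

### 4.1 Malicious strategy

Fix an honest agent $i$, a number $\mu'\in(\mu_1,1)$, and a vector $q$ feasible in (3). Let $\nu^k$ be the Bernoulli bandit obtained by raising $\mu_k$ to $\mu'$.

For each $k\in\underline S$, the malicious agents simulate a *phantom* $v_k$. This is an agent that follows the honest algorithm, has sticky set $\{k\}$ and sole neighbor $i$, and draws its rewards from $\nu^k$. When a poll by $i$ reaches a malicious agent, it relays the answer of $v_k$ with probability $q_kd/f$. In all other cases, malicious agents send a fixed message. If $f=0$, then $q=0$ and the phantoms are never heard.

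### 4.2 Negative result

**Theorem 1.** Fix a Bernoulli instance with $\mu_1<1$, an honest agent $i$, and a consistent algorithm, whose messages may have any content and length.

(a) In the anonymous model with budget $B$ at $i$, $\mathcal C_i\ge\Lambda_i(B)$.

(b) In the named model, with any number of polls, $\mathcal C_i\ge\Lambda_i^{\rm named}$.

(c) In the anonymous model, if the algorithm does not use the degree and $d_{\rm mal}(i)\ge1$, then $\mathcal C_i\ge\sum_{k\ge2}c_k$, with any number of polls.

**Remark 1.** The proof invokes consistency only on the given instance and on undirected stars. It relies on agents not knowing how many of their neighbors are honest, as in the algorithm of [16].

*Proof sketch.* Agent $i$ must rule out the possibility that $v_k$ is its only honest neighbor. Each poll supplies ${\rm kl}(q_k,p)$ units of evidence against this. The rest of the required $\log T$ units must come from pulling $k$. See Appendix A.

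## 5 Regret of the proposed algorithm

### 5.1 Positive results

**Theorem 2.** Let Assumption 1 hold, and run Algorithm 1 with $M=2$ and $L_i=29\,d(i)$. There is an absolute constant $C$ such that, for every malicious strategy, honest agent $i$ and horizon $T$,
$$R_T^{(i)}\le\frac{16\,(S+2d_{\rm mal}(i))\log T}{\Delta}+\frac{CK}{\Delta}\log\frac{Kd(i)}{\Delta}.$$

**Remark 2.** Because of its $(K/\Delta)^2$ term, (1) improves on the single-agent bound $K\log(T)/\Delta$ only when $T$ is exponential in $K/\Delta$. For $S+d_{\rm mal}(i)\ll K$, Theorem 2 does so when $T$ is polynomial in $K$, $d(i)$ and $1/\Delta$.

**Remark 3.** The protocol of [16] allows one poll at each time $\lceil l^\beta\rceil$. All but the first $O_\beta(\log 2L)$ phases contain $L$ such times. Skipping the polls in those first phases adds $O_\beta(\log 2L)$ to each credit and preserves property (P) below. Hence Theorem 2 also holds within that protocol, with $C$ depending on $\beta$.

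**Theorem 3.** Let Assumption 1 hold and fix budgets $B_i>0$. Algorithm 1 with $L_i=\lfloor B_i\log M\rfloor$ is consistent, respects the budgets, and satisfies
$$\limsup_{M\to\infty}\mathcal C_i\le\Lambda_i(B_i)\quad\text{for every honest }i.$$
The same holds for the named variant, with $\Lambda_i^{\rm named}$ in place of $\Lambda_i(B_i)$.

Together with Theorem 1, this shows that (3) and (4) are the infima of $\mathcal C_i$ over consistent algorithms on Bernoulli instances. The value of names is therefore exactly $\Lambda_i(B)-\Lambda_i^{\rm named}$.

### 5.2 Special cases

**Corollary 1.** Let $d\ge2$ and $B_0=1/\log\frac d{d-1}$, so that $d-1<B_0<d$.

(a) If $B<B_0$, then $\Lambda_i(B)\ge(1-B/B_0)\sum_{k\ge2}c_k$.

(b) Suppose $B>B_0$, all arms of $\underline S$ have cost $c$, and $|\underline S|$ is large enough in terms of $B$ and $d$. Then the maximum in (3) lies between $c(\phi f-1)$ and $c\phi f$, where
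$$\phi=-\frac Bd\log\big(1-d(1-e^{-1/B})\big).$$

(c) If $B\ge2d(f+1)$, then $\Lambda_i(B)=\Lambda_i^{\rm named}$. If $B<(d-1)(f+1)$ and $\underline S$ consists of more than $f$ arms of equal positive cost, then $\Lambda_i(B)>\Lambda_i^{\rm named}$.

**Remark 4.** For $B=bd$ with $b>1$, we have $\phi\to b\log\frac b{b-1}$ as $d\to\infty$. This cost per malicious neighbor diverges as $b\downarrow1$ and tends to $1$ as $b\to\infty$.

## 6 Gossip without blocking

Both credit rules have the following property in every phase.

**(P)** All increments lie in $[0,a]$, and sticky arms receive $a$. If $N^u$ of the polls reach an honest neighbor $u$, then the arm that $u$ currently recommends receives at least $w(N^u/L)$.

For the anonymous rule, this holds because $u$ gives the same answer throughout the phase and $w$ is nondecreasing. In a phase without polls, read $w=a$.

### 6.1 Recommending good arms

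Define
$$Z_k^{(i)}=\sup_{s\ge1}\big[s\,{\rm kl}_-(\hat\mu^{(i)}_{k,s},\mu_k)-\log(s(s+1))\big].$$
Whenever $W_k\ge Z_k^{(i)}$, the index satisfies $U_k\ge\mu_k$.

For $\delta\in(0,1]$, call arm $k$ *$\delta$-good* if $\Delta_k\le\delta$. Let $\sigma_i(\delta)$ count the phases in which no $\delta$-good arm has $W_k\ge Z_k^{(i)}$. Credits never decrease, so these are the first $\sigma_i(\delta)$ phases. In all later phases, every arm that $i$ pulls has index at least $\mu_1-\delta$.

**Lemma 1.** Let $\Gamma(\delta)=C_1K\delta^{-2}\log(K/\delta)$, where $C_1\ge2$ is a large enough constant depending only on $M$. For each honest $u$ there is a variable $\xi_u(\delta)$, determined by the reward sequences of $u$, such that $\mathbb EM^{\xi_u(\delta)}\le\Gamma(\delta)$ and $u$ recommends a $\delta$-good arm in every phase
$$j>1+\max\{\sigma_u(\delta/2),\xi_u(\delta)\}.$$

### 6.2 Delays do not accumulate

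**Lemma 2.** For every honest $i$ and $\delta\in(0,1]$, we have $\mathbb EM^{\sigma_i(\delta)}\le\Gamma(\delta)$.

*Proof sketch.* Thanks to the initial credit, $i$ needs help only with small probability. In that event it waits for the next agent on its path, and the expected time grows by a bounded factor. The probability is small enough to make this recursion a contraction, so the length of the path drops out.

### 6.3 From credit to regret

Call a phase *quiet* if all honest neighbors of $i$ recommend arm $1$. Given weights $\gamma_k\ge0$, consider the sum $\sum_{k\ge2}\gamma_k\cdot(\text{increment of }W_k)$ in a quiet phase. Maximize it over the malicious answers, and then average over which neighbors the polls reach. Call the result $\Psi_i(\gamma)$. It is continuous in $\gamma$.

For $\varepsilon\in(0,1/4]$, put
$$\kappa_k={\rm kl}(\mu_k+\varepsilon\Delta_k,\mu_1-\varepsilon\Delta_k),\qquad c_k^\varepsilon=\frac{\Delta_k}{(1-\varepsilon)\kappa_k}.$$
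Pinsker's inequality gives $\kappa_k\ge\Delta_k^2/2$, so $c_k^\varepsilon\le3/\Delta$. Also, $c_k^\varepsilon\to c_k$ as $\varepsilon\to0$.

**Lemma 3.** For a constant $C$ depending only on $M$ and $\varepsilon$,
$$R_T^{(i)}\le\Psi_i(c^\varepsilon)\frac{\log T}{\log M}+\frac{CK}\Delta\log\frac{Kd}\Delta.$$

Appendix B proves the three lemmas. Appendix C deduces Theorems 2 and 3 by bounding $\Psi_i$.

## 7 Conclusion

An agent that knows its degree can resist malicious neighbors without identifying them. Names lower the optimal regret coefficient only when polls are scarce, and (3) says by how much. We leave open whether the additive term in (2), which is nearly linear in $K$, can be reduced without introducing a dependence on the rest of the network.

## A Proof of Theorem 1

**Part (a).** Take a maximizer $q$ in (3). Since $\psi_B$ is constant on $[p,1]$, we may assume $q_k\le p$ for all $k$. Let $\mathbb P$ be the law of all real and simulated histories under the strategy of Section 4.1.

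Each poll by $i$ has a *source*: an honest neighbor, a phantom, or the fixed message. We include the sources in the histories, although $i$ does not see them. They are i.i.d. with a law $\pi$ satisfying $\pi(v_k)=q_k$.

Fix $k\in\underline S$ with $\psi_B(q_k)>0$. Define a second system, with law $\mathbb P'$, as follows.

- The network is an undirected star with center $i$ and $d$ leaves, and the bandit is $\nu^k$. The inputs of $i$ are unchanged.
- One leaf is $v_k$, now a real honest agent. The other leaves are malicious.
- The malicious leaves simulate all remaining participants of the first system, with the same reward laws as there. When polled by $i$, they relay a source drawn from $\pi$ conditioned on not being $v_k$.

The conditioning is well defined for $d\ge2$, since $q_k\le p<1$. For $d=1$ we have $q_k=1$, and no relaying is needed. The unique best arm $k$ is sticky for $v_k$, so Assumption 1 holds.

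The two systems have the same transition probabilities except in two places:

- A pull of $k$ by $i$ has mean $\mu'$ instead of $\mu_k$.
- A poll by $i$ has source $v_k$ with probability $p$ instead of $q_k$. The conditional law of the other sources is unchanged.

Let $T_k$ and $J$ count the pulls of $k$ and the polls made by $i$ up to time $T$. For histories up to that time, the chain rule gives
$${\rm KL}(\mathbb P,\mathbb P')=\mathbb E[T_k]\,{\rm kl}(\mu_k,\mu')+\mathbb E[J]\,{\rm kl}(q_k,p).\tag{5}$$

The Bretagnolle–Huber inequality [11, Theorem 14.2] states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-{\rm KL}(\mathbb P,\mathbb P')}$ for every event $E$. Take $E=\{T_k>T/2\}$, and let $R_T$ and $R_T'$ be the regrets of $i$ in the two systems. Markov's inequality yields
$$\tfrac12e^{-{\rm KL}(\mathbb P,\mathbb P')}\le\frac{2R_T}{T\Delta_k}+\frac{2R'_T}{T(\mu'-\mu_1)}.$$
By consistency, ${\rm KL}(\mathbb P,\mathbb P')\ge(1-o(1))\log T$. Since $\mathbb EJ\le(B+o(1))\log T$, equation (5) gives
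$$\liminf_{T\to\infty}\frac{\mathbb ET_k}{\log T}\ge\frac{\psi_B(q_k)}{{\rm kl}(\mu_k,\mu')}.\tag{6}$$

For $k\in\overline S$, use the star in which all $d$ leaves are malicious and draw sources from $\pi$. Assumption 1 holds because $k$ is sticky for $i$. The poll term in (5) disappears, so (6) holds with numerator $1$.

The law $\mathbb P$ is the same for all $k$. Multiply these bounds by $\Delta_k$, sum over $k$, and let $\mu'\downarrow\mu_1$.

**Part (b).** Take a maximizing set $Q$ in (4). Assign each $k\in Q$ its own malicious neighbor, which always relays $v_k$ to $i$. In the second system for $k$, that neighbor is the honest agent $v_k$, and every other leaf reproduces the answers of the corresponding original neighbor. For $k\in\overline S$, all leaves reproduce the original answers.

Polls now contribute nothing to the relative entropy, however $i$ chooses them. Thus (6) holds with numerator $1$ for all $k\in Q\cup\overline S$, and we conclude as before.

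**Part (c).** Take $q_k=1/(Kd)$ for all $k\in\underline S$, which is feasible because $f\ge1$. In the second system, use a star with $Kd$ leaves. Agent $i$ follows the same rule there, since it ignores its degree. The source $v_k$ has probability $q_k$ in both systems, so the poll term vanishes. Hence (6) holds with numerator $1$ for every $k\ge2$. ∎

## B Details from Section 6

We use Pinsker's inequality ${\rm kl}(x,y)\ge2(x-y)^2$ and two consequences of [8, Theorem 1]. If $\hat\mu$ averages $s$ i.i.d. variables in $[0,1]$ with mean $\mu$, then for $y\ge0$,
$$\mathbb P\big(s\,{\rm kl}_-(\hat\mu,\mu)>y\big)\le e^{-y},\qquad\mathbb P(\hat\mu>\mu+y)\le e^{-2sy^2}.\tag{7}$$
Since $\sum_{s\ge1}1/(s(s+1))=1$, a union bound gives
$$\mathbb P(Z_k^{(i)}>z)\le e^{-z}\qquad(z\ge0).\tag{8}$$

### B.1 Proof of Lemma 1

Let $n_j=M^j/(4K)$. Let $j_0\ge1$ be the least integer such that $n_j\ge40aj/\delta^2$ for all $j\ge j_0$. Then $M^{j_0}=O_M(K\delta^{-2}\log(K/\delta))$.

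Define $\xi_u(\delta)$ as the supremum of those $j>j_0$ for which $\hat\mu^{(u)}_{k,s}>\mu_k+\delta/4$ for some arm $k$ and some $s\in[n_j,M^j]$. If there are none, set $\xi_u(\delta)=j_0$. By (7), a given $j$ qualifies with probability at most
$$KM^je^{-n_j\delta^2/8}\le KM^je^{-5aj}\le KM^{-4j}.$$
Therefore $\mathbb EM^{\xi_u(\delta)}\le M^{j_0}+K\le\Gamma(\delta)$ for large enough $C_1$.

Now take $j>\max\{\sigma_u(\delta/2),\xi_u(\delta)\}$, and let $k$ be the arm that $u$ plays most in phase $j$. The phase has at least $M^j/2$ rounds. So at the last pull of $k$ in this phase, the number $s$ of earlier pulls satisfies $n_j\le2n_j-1\le s<M^j$. Moreover,
$$W_k+\log(s(s+1))\le(j+2)a+2j\log M\le5aj.$$
At that pull, Pinsker's inequality gives
$$\mu_1-\frac\delta2\le U_k\le\hat\mu^{(u)}_{k,s}+\sqrt{\frac{5aj}{2n_j}}\le\mu_k+\frac\delta2.$$
Hence $k$, which $u$ recommends in phase $j+1$, is $\delta$-good. ∎

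### B.2 Proof of Lemma 2

Take a path $i=i_0,\dots,i_r$ as in Assumption 1, without repeated agents. We prove the following by induction on $r$, simultaneously for all $\delta\in(0,1]$:

> There is a variable $\bar\sigma_i(\delta)\ge\sigma_i(\delta)$, determined by the reward sequences and poll destinations of $i_0,\dots,i_r$, such that $\mathbb EM^{\bar\sigma_i(\delta)}\le\Gamma(\delta)$.

These underlying variables are independent, and malicious agents cannot affect them.

**Step 1: Credit for good arms.** If $r=0$, set $\tau=0$ and $V_j=a$. Otherwise let $u=i_1$ and set
$$\tau=1+\max\{\bar\sigma_u(\delta/2),\xi_u(\delta)\},\qquad V_j=w(N_j^u/L),$$
where $N_j^u$ counts the polls by $i$ that reach $u$ in phase $j$.

In both cases, Lemma 1 and (P) show that some $\delta$-good arm gains at least $V_j$ credit at the end of each phase $j>\tau$. Since $\Gamma(\delta/2)\le8\Gamma(\delta)$, the induction hypothesis gives
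$$\mathbb EM^\tau\le9M\,\Gamma(\delta).\tag{9}$$
The path has no repetitions, so $\tau$, the $V_j$ and the $Z_k^{(i)}$ are mutually independent.

When $r\ge1$ and phase $j$ has polls, put $Y=L\,{\rm kl}_-(N_j^u/L,p)$. By (7),
$$\mathbb Ee^{-V_j}=e^{-a}\,\mathbb Ee^{\min(Y,a)}=e^{-a}\Big(1+\int_0^ae^y\,\mathbb P(Y>y)\,dy\Big)\le(1+a)e^{-a}=\frac1{4M}.$$
The same bound holds when $V_j=a$. Let $\lambda=\log(2M)/\log(4M)<1$. Jensen's inequality gives
$$\mathbb Ee^{-\lambda V_j}\le\frac1{2M}.\tag{10}$$

**Step 2: The missing credit.** Let $E$ be the event that $Z_k^{(i)}>3a$ for every $\delta$-good arm. Outside $E$, we have $\sigma_i(\delta)=0$. On $E$, define
$$D=\sum_{k\ \delta\text{-good}}(Z_k^{(i)}-3a),\qquad\rho=\inf\{h\ge1:V_{\tau+1}+\dots+V_{\tau+h}\ge D\}.$$
After phase $\tau+\rho$, the total credit of the $\delta$-good arms is at least the sum of their $Z_k^{(i)}$. At least one of them then has $W_k\ge Z_k^{(i)}$. We may therefore take $\bar\sigma_i(\delta)=(\tau+\rho)\mathbf 1_E$.

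By (8), each arm satisfies
$$\mathbb E\Big[e^{\lambda(Z_k^{(i)}-3a)}\mathbf 1\{Z_k^{(i)}>3a\}\Big]\le\frac{e^{-3a}}{1-\lambda}\le\frac{\log_2(4M)}{(8M)^3}\le\frac1{256M^2}.$$
There is at least one $\delta$-good arm, so independence gives $\mathbb E[e^{\lambda D}\mathbf 1_E]\le1/(256M^2)$.

**Step 3: Contraction.** By Markov's inequality and (10), for every $h\ge0$,
$$\mathbb P(E,\ \rho>h\mid\tau)\le\frac{(2M)^{-h}}{256M^2}.$$
It follows that
$$\mathbb E[M^\rho\mathbf 1_E\mid\tau]\le\sum_{h\ge0}M^{h+1}\frac{(2M)^{-h}}{256M^2}=\frac1{128M}.$$
Combining this with (9) and $\Gamma(\delta)\ge2$, we obtain
$$\mathbb EM^{\bar\sigma_i(\delta)}\le1+\tfrac9{128}\Gamma(\delta)\le\Gamma(\delta).\qquad∎$$

### B.3 Proof of Lemma 3

Here $C$ denotes constants depending only on $M$ and $\varepsilon$. Call a pull of an arm $k\ge2$ *early* if it occurs in the first $\sigma_i(\varepsilon\Delta_k)$ phases, and *late* otherwise.

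**Early pulls.** For each $h\ge0$, group the arms with $2^h\Delta\le\Delta_k<2^{h+1}\Delta$. Since $\sigma_i$ is nonincreasing, all early pulls of a nonempty group occur within the first $M^{\sigma_i(\varepsilon2^h\Delta)}$ rounds. By Lemma 2, the expected regret from early pulls is at most
$$\sum_{h:\,2^h\Delta\le1}2^{h+1}\Delta\,\Gamma(\varepsilon2^h\Delta)\le\frac{CK}\Delta\log\frac K\Delta.$$

**Late pulls.** Let $W_k(T)$ be the credit in force in round $T$. A late pull of $k$ after $s\ge1$ earlier pulls has $U_k\ge\mu_1-\varepsilon\Delta_k$. Hence either
$$\hat\mu^{(i)}_{k,s}>\mu_k+\varepsilon\Delta_k\qquad\text{or}\qquad s\kappa_k\le W_k(T)+2\log(2s).$$
By (7), the expected number of $s$ satisfying the first condition is at most $1/(2\varepsilon^2\Delta_k^2)$.

For the second, apply $\log y\le y$ with $y=\varepsilon\Delta_k^2s/4$ to get $2\log(2s)\le\varepsilon\kappa_ks+2\log(8/(\varepsilon\Delta_k^2))$. The second condition thus implies
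$$s\le\frac{W_k(T)+2\log(8/(\varepsilon\Delta_k^2))}{(1-\varepsilon)\kappa_k}.$$
Adding the first pull of each arm and the early pulls, we obtain
$$R_T^{(i)}\le\sum_{k\ge2}c_k^\varepsilon\,\mathbb EW_k(T)+\frac{CK}\Delta\log\frac K\Delta.\tag{11}$$

**Total credit.** Let $\zeta$ be the maximum of $1+\max\{\sigma_u(\Delta/4),\xi_u(\Delta/2)\}$ over the honest neighbors $u$ of $i$, or $0$ if there are none. By Lemma 1, every phase after $\zeta$ is quiet. Lemmas 1 and 2 give $\mathbb EM^\zeta\le9Md\,\Gamma(\Delta/2)$, so $\mathbb E\zeta\le C\log(Kd/\Delta)$ by Jensen's inequality.

The initial credits and the first $\zeta$ phases contribute at most $(3K/\Delta)(3a+a\,\mathbb E\zeta)$ to the sum in (11).

Each quiet phase contributes at most the maximum appearing in the definition of $\Psi_i(c^\varepsilon)$. This maximum is a nonnegative function of that phase's poll destinations, with mean $\Psi_i(c^\varepsilon)$. We may therefore sum it over all phases completed before round $T$, quiet or not. There are at most $\log T/\log M$ of them, which proves the lemma. ∎

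## C Proofs from Section 5

For $q\le p$, we use
$${\rm kl}(q,p)=\int_q^p\frac{x-q}{x(1-x)}\,dx\ge\frac{(p-q)^2}{2p}.\tag{12}$$
Let $F$ be the fraction of a phase's polls that reach malicious agents, so that $\mathbb EF=fp$. In a quiet phase, $\sum_{k\ge2}N_k/L\le F$.

### C.1 Proof of Theorem 2

For $M=2$, we have $a<29/8$. If $q\le p/2$, then (12) gives $L\,{\rm kl}(q,p)\ge Lp/8=29/8$, so $w(q)=0$. Consequently $w(q)\le2aq/p$ for all $q$.

With $\varepsilon=1/4$, this yields
$$\Psi_i(c^\varepsilon)\le\frac3\Delta\Big(aS+\frac{2a\,\mathbb EF}p\Big)=\frac{3a(S+2f)}\Delta.$$
Since $3a/\log2<16$, Lemma 3 completes the proof. ∎

### C.2 Proof of Theorem 3

Write $B=B_i$. Agent $i$ makes at most $L(1+\log T/\log M)\le B\log T+L$ polls by time $T$. Lemma 3 gives consistency. Letting $T\to\infty$ and then $\varepsilon\to0$ in that lemma gives $\mathcal C_i\le\Psi_i(c)/\log M$.

Suppose $d\ge2$. Then ${\rm kl}_-(\cdot,p)$ is bounded and continuous, so $w/\log M\to\psi_B$ uniformly as $M\to\infty$. Let $\Phi(x)$ be the maximum in (3) with $x$ in place of $f/d$. It is bounded and continuous, and
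$$\frac{\Psi_i(c)}{\log M}\le\sum_{k\in\overline S}c_k+\mathbb E\Phi(F)+o(1).$$
As $M\to\infty$, we have $L\to\infty$ and $F\to f/d$ in probability. The right side therefore tends to $\Lambda_i(B)$.

If $d=1$, then $w=a\psi_B$ once $L\ge1$, and $F=f$ deterministically. The same conclusion follows.

For the named variant, some neighbor is missed with probability at most $d(1-p)^L$. Hence
$$\Psi_i(c)\le a\Lambda_i^{\rm named}+ad(1-p)^L\sum_{k\ge2}c_k.$$
Divide by $\log M$ and let $M\to\infty$. ∎

### C.3 Proof of Corollary 1

**Part (a).** For all $q$, we have $\psi_B(q)\ge\psi_B(0)=1-B/B_0$.

**Part (b).** Let $\theta=\phi d/B>0$, so that $1-p+pe^{-\theta}=e^{-1/B}$. The convex function $q\mapsto{\rm kl}(q,p)+\theta q$ has minimum $-\log(1-p+pe^{-\theta})=1/B$, attained at
$$q^*=\frac{pe^{-\theta}}{1-p+pe^{-\theta}}\in(0,p).$$
Thus $\psi_B(q)\le\phi dq$ on $[0,p]$, with equality at $q^*$. The inequality extends to $q>p$ because $\psi_B$ is constant there. Summing over arms gives the upper bound.

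For the lower bound, assign $q^*$ to $\lfloor f/(dq^*)\rfloor$ arms. This yields at least $c(\phi f-\psi_B(q^*))\ge c(\phi f-1)$.

**Part (c).** Assigning $p$ to each arm of a maximizing set in (4) shows that $\Lambda_i(B)\ge\Lambda_i^{\rm named}$.

Suppose $B\ge2d(f+1)$. Since $0\le\psi_B\le1$, the reverse inequality follows if every feasible $q$ satisfies $\sum_k\psi_B(q_k)\le f$. Assume without loss that $q_k\le p$, and let $r$ be the number of positive terms. If $r\le f$, the claim is immediate. Otherwise, (12) and Cauchy–Schwarz give
$$\sum_k\psi_B(q_k)\le r-\frac B{2p}\cdot\frac{(rp-fp)^2}r\le r-\frac{(f+1)(r-f)^2}r\le f,$$
where the last step uses $(f+1)(r-f)\ge r$.

Finally, suppose $B<(d-1)(f+1)$, and assign $q=fp/(f+1)$ to $f+1$ arms. Bounding relative entropy by the $\chi^2$ divergence,
$$B\,{\rm kl}(q,p)\le\frac{B(p-q)^2}{p(1-p)}=\frac B{(d-1)(f+1)^2}<\frac1{f+1}.$$
Therefore $(f+1)\psi_B(q)>f$, and so $\Lambda_i(B)>\Lambda_i^{\rm named}$. ∎
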